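\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,booktabs,enumitem,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\signSGD}{\textsc{signSGD}}
\newcommand{\medianSGD}{\textsc{medianSGD}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Perturbed Medians under Byzantine Attack:\\ The Price of Closing the Median--Mean Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen et al.\ (2019) repaired \medianSGD{} and \signSGD{} on heterogeneous data by adding noise to the local gradients, which moves their median towards their mean. They asked which noise is best, and whether the repair weakens robustness against Byzantine workers.

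We answer both questions up to universal constants when the number of workers is large. Let the honest gradients lie within distance $\Delta$ of their mean in $\R^d$, and let $\alpha$ be the ratio of Byzantine to honest workers. Over all noise distributions, the least error of the coordinate-wise median has order $\Delta\ln(1+\alpha\sqrt d\,\Lambda)/\Lambda$, where $\Lambda=\ln(ed)$. Power-law noise attains it. For fixed $\alpha$ and large $d$, noise therefore gains only a constant factor. For the geometric median, noise can close the gap exactly if and only if $d\le3$. The least error has order $\alpha\Delta$ for $d\le3$ and order $\alpha^{2/3}\Delta$ for every $d\ge4$. This second barrier is special to the Euclidean norm: we construct norms, arbitrarily close to it, whose median is turned exactly into the mean by noise in only three coordinates, and which have the optimal error $O(\alpha\Delta)$ in every dimension. We derive matching error floors for distributed training with finitely many workers.
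\end{abstract}

\section{Introduction}

A parameter server coordinates $M=n+q$ workers. Of these, $n$ are honest and hold local losses $f_1,\dots,f_n$. The other $q$ are Byzantine: they see everything and may send anything. The task is
\begin{equation}
\min_{x\in\R^d} f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
Medians are a standard defense in this setting. Given a norm $N$, an \emph{$N$-median} of $g_1,\dots,g_M$ is a minimizer of $z\mapsto\sum_iN(z-g_i)$. The $\ell_1$ norm gives the coordinate-wise median used by \medianSGD{} \citep{yin}, and the $\ell_2$ norm gives the geometric median \citep{pillutla}. Such a rule needs to know neither $q$ nor the scale of the gradients.

On heterogeneous data the median of the local gradients is not their mean, so these methods can stop far from stationarity even when $q=0$. \citet{chen} proposed that each worker perturb its gradient, as in Algorithm~\ref{alg}. For smooth, symmetric, unimodal noise of scale $b$, they bounded the expected scalar median--mean gap by $O(1/b)$. Letting $b$ grow with the horizon $T$, they obtained the rate $O(d^{3/4}/T^{1/4})$ without Byzantine workers. Their Noisy \medianSGD{} is the case $N=\ell_1$. Their Noisy \signSGD{} replaces the median in line~3 by the majority vote of the signs.

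\begin{algorithm}[H]
\caption{Noisy \medianSGD{} in the norm $N$ (round $t$)}\label{alg}
\begin{algorithmic}[1]
\STATE Each honest worker draws $\xi_{t,i}\sim\mu$ and sends $g_{t,i}=\nabla f_i(x_t)+\xi_{t,i}$.
\STATE The Byzantine workers send arbitrary vectors.
\STATE The server takes an $N$-median $Z_t$ of the $M$ messages and sets $x_{t+1}=x_t-\delta Z_t$.
\end{algorithmic}
\end{algorithm}

Noise also spreads out the honest messages, which makes their median easier to move. Take the example of \citet{chen}, with equally many workers holding the values $1$, $2$ and $10$, and add uniform noise on $[-10,10]$. The median of the pooled distribution moves from $2$ to exactly the mean $13/3$. But $\alpha n$ attackers can now raise it by $10\alpha$. In one dimension this price is unavoidable up to a constant. In $d$ dimensions the attackers can collect it in every coordinate at once. \citet{chen} end their paper by suggesting that accuracy may have to be traded against robustness, and by asking for the best noise distribution.

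\medskip
\noindent{\bf Our contribution.} We determine how far the perturbation mechanism can go when the noise distribution is unrestricted. Write $\Delta$ for the radius of the honest gradients around their mean, $\alpha=q/n$ and $\Lambda=\ln(ed)$. In the many-worker limit the answers are as follows, up to universal constants.

\begin{center}
\begin{tabular}{lll}
\toprule
Median & Least error over all noise & Can the gap be closed exactly?\\
\midrule
coordinate-wise & $\Delta\ln(1+\alpha\sqrt d\,\Lambda)/\Lambda$ & yes, but the error is then $\Omega(\alpha\Delta\sqrt d)$\\
geometric, $d\le3$ & $\alpha\Delta$ & yes\\
geometric, $d\ge4$ & $\alpha^{2/3}\Delta$ & no\\
parabolic (new) & $\alpha\Delta$ & yes\\
\bottomrule
\end{tabular}
\end{center}

\begin{itemize}[leftmargin=*]
\item \textbf{The trade-off for the coordinate-wise median.} We prove the suggested trade-off and find noise of optimal order (Theorem~\ref{thm:cm}). It has a power-law singularity at the origin and deliberately leaves part of the gap open. Once $d\ge\alpha^{-4}$, no noise improves on the unperturbed median by more than a constant factor.
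\item \textbf{A threshold at dimension four.} For the geometric median with $d\ge4$, every noise satisfies $(\text{gap})\cdot(\text{error under attack})^2\ge\alpha^2(\Delta/24)^3$. This is tight, and no such obstruction exists for $d\le3$ (Theorem~\ref{thm:gm}).
\item \textbf{A median with no trade-off.} An arbitrarily small change of the Euclidean norm removes the obstruction in every dimension (Theorem~\ref{thm:pm}).
\item \textbf{Error floors in training.} We give convergence guarantees for finite $n$ (Theorem~\ref{thm:up}). We also give convex problems on which attackers who only send zero freeze Algorithm~\ref{alg} at the matching floor. The lower bound extends to Noisy \signSGD{} (Theorem~\ref{thm:low}).
\end{itemize}

\subsection{Related work}

\paragraph{Noise before signs and medians.} Following \citet{chen}, \citet{jin} and \citet{xiang} analyzed randomized signs on heterogeneous data, including their Byzantine resilience. \citet{tang} showed that flatter noise improves the rate when signs are averaged, and that uniform noise removes the bias. These are guarantees for particular noise families. We know of no earlier lower bound on the accuracy--robustness trade-off that covers all noise distributions.

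\paragraph{Byzantine robust optimization.} Unperturbed medians have an error proportional to the heterogeneity, however small $\alpha$ is. Bucketing \citep{bucket} and nearest neighbor mixing \citep{nnm} reduce it by averaging messages at the server. Tight bounds over classes of algorithms are given by \citet{shi} and \citet{ruan}. An error linear in $\alpha$ is not new in itself: a server that knows $\Delta$ can obtain it by clipping or by a Huber loss \citep{huber,cclip,zhao}. Our subject is what the workers' noise can achieve when the server only takes a median. We borrow the maximum-bias criterion from \citet{huber}, and the subgradient description of the attackers' reach from \citet{elmhamdi}. That medians lose a factor $\sqrt d$ on contaminated standard Gaussian data is well known \citep{lai}.

\paragraph{Dimension three.} Our constructions use two classical facts about a sphere in $\R^3$: its one-dimensional projections are uniform (Archimedes), and its potential is constant inside it (Newton). \citet{perlman} showed that spherically symmetric laws on the ball with uniform marginals do not exist beyond dimension three. Related equilibrium problems for the distance kernel appear in \citet{hertrich}. Our obstruction for $d\ge4$ is quantitative and assumes no symmetry.

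\section{Perturbed medians with Byzantine workers}\label{sec:model}

We work under the following assumptions.

\smallskip
\textbf{A1:} $\nabla f$ is $L$-Lipschitz and $f(x_1)-\inf f\le D_f$.

\textbf{A2:} $\|\nabla f_i(x)-\nabla f(x)\|\le\Delta$ for all $x$ and all honest $i$.

\textbf{A3:} The vectors $\xi_{t,i}$ are iid with law $\mu$.

\textbf{A4:} $\alpha=q/n\le1/2$.
\smallskip

The law $\mu$ is any probability measure on $\R^d$, and may be tuned to all the parameters above and to $T$. It need not have a density, moments or independent coordinates.

\textbf{Notations}: $\|\cdot\|$ is the Euclidean norm, $N^*$ is the dual norm of $N$, and $\varepsilon_v$ is the point mass at $v$. The law of $u+\xi$ for independent $u\sim P$ and $\xi\sim\mu$ is $P*\mu$. The letters $c,C,C_0$ denote positive universal constants. For the norms $N_\kappa$ of Section~\ref{sec:pm} they may depend on $\kappa$, and on nothing else.

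\subsection{What the attackers can reach}

For a probability measure $Y$ on $\R^d$, let
\[
F_Y(z)\triangleq\int\big(N(z-y)-N(y)\big)\,dY(y),\qquad
S_\alpha(Y)\triangleq\{z:\ N^*(g)\le\alpha\text{ for some }g\in\partial F_Y(z)\}.
\]
If the honest messages have distribution $Y$ and the Byzantine messages have distribution $Q$, the server minimizes $F_Y+\alpha F_Q$. Proposition~\ref{prop} shows that $S_\alpha(Y)$ is the set of possible outputs.

Let $\mathcal P_\Delta$ be the set of laws $P$ supported within distance $\Delta$ of their mean $\bar u$. Define
\begin{equation}
B_\alpha\triangleq\sup\{\|z-\bar u\|:\ P\in\mathcal P_\Delta,\ z\in S_\alpha(P*\mu)\}.
\end{equation}
Thus $B_0$ is the median--mean gap with many workers, $B_\alpha$ is the error under attack, and $B_0\le B_\alpha$. For finite $n$, define
\[
\Err_{\alpha,n}\triangleq\sup_{u_1,\dots,u_n}\Big(\E\sup_{z\in S_\alpha(\hat Y)}\|z-\bar u\|^2\Big)^{1/2}.
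\]
Here $\hat Y$ is the empirical law of the points $u_i+\xi_i$, and the inputs satisfy $\|u_i-\bar u\|\le\Delta$. We set $\Err_{\alpha,\infty}\triangleq B_\alpha$ and $\eta\triangleq\alpha+n^{-1/2}$. Every upper bound on $\Err_{\alpha,n}$ below includes the case $n=\infty$.

\begin{prop}\label{prop}
Let $N$ be any norm and $0\le\alpha\le1/2$.

(a) A point $z$ minimizes $F_Y+\alpha F_Q$ for some $Q$ if and only if $z\in S_\alpha(Y)$. If some $g\in\partial F_Y(z)$ has $N^*(g)<\alpha$, then $z$ is the only minimizer for $Q=\varepsilon_z$.

(b) Every $z\in S_\alpha(Y)$ satisfies $F_Y(z)\le\alpha N(z)$ and $N(z)\le4\int N\,dY$.

(c) For every $\mu$, we have $B_\alpha\ge\alpha\Delta/2$.
\end{prop}

Part (c) is the usual indistinguishability argument \citep{cclip,bucket}, and it applies to every aggregation rule. So $\alpha\Delta$ is the benchmark. All proofs are in the appendices.

\section{How close can the median get to the mean?}

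\subsection{The coordinate-wise median}

Let $R_1(\alpha)\triangleq\ln(1+\alpha\sqrt d\,\Lambda)/\Lambda$.

\begin{theorem}\label{thm:cm}
Let $N$ be the $\ell_1$ norm.

(a) Every noise law satisfies
\begin{equation}\label{eq:cmtrade}
B_\alpha\ \ge\ \frac{\alpha\Delta}{112}\,d^{\,1/2-122B_0/\Delta},
\qquad\text{and consequently}\qquad B_\alpha\ge\frac{\Delta R_1(\alpha)}{234}.
\end{equation}

(b) Let $0\le\gamma\le1/4$. Suppose the coordinates of $\xi$ are independent and symmetric, with $\Pr(|\xi_j|\le t)=(t/2\Delta)^{1-\gamma}$ for $0<t\le2\Delta$. Then
\[
\Err_{\alpha,n}\le C\Delta\big(\gamma+\zeta+\zeta^{1/(1-\gamma)}\big),\qquad\text{where }\zeta=\eta\,d^{(1-\gamma)/2}.
\]
Taking $\gamma=2R_1(\eta)$ when $R_1(\eta)\le1/8$, and no noise otherwise, gives $\Err_{\alpha,n}\le C\Delta R_1(\eta)$.
\end{theorem}

Uniform noise ($\gamma=0$) has $B_0=0$, and it is of optimal order when $\alpha\sqrt d\,\Lambda\le1$. For larger $\alpha$, closing the gap can be a mistake. At $\alpha=d^{-1/2}$, every noise with $B_0=0$ has error $\Omega(\Delta)$, whereas the optimum has order $\Delta\ln\ln d/\ln d$. When $d\ge\alpha^{-4}$ we have $R_1(\alpha)\ge c$, and the unperturbed median is already of optimal order.

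The logarithms count scales. The heterogeneity may sit on one coordinate with size $\Delta$, or on $4^k$ coordinates with size $2^{-k}\Delta$. We show that a small gap at a given scale stops the noise density from growing much at that scale. Robustness, on the other hand, needs a large density at scale $\Delta/\sqrt d$. A power law spreads the necessary growth evenly over the scales.

\subsection{The geometric median}

Let $R_2(\alpha)\triangleq\alpha$ for $d\le3$ and $R_2(\alpha)\triangleq\alpha^{2/3}$ for $d\ge4$. By \emph{spherical noise of radius $b$} we mean a uniform point of the sphere of radius $b$ in $\R^3$. It is padded with zeros if $d>3$, and cut to its first $d$ coordinates if $d<3$.

\begin{theorem}\label{thm:gm}
Let $N$ be the Euclidean norm.

(a) If $d\ge4$, every noise law satisfies $B_0>0$ and
\begin{equation}\label{eq:gmtrade}
B_0\,B_\alpha^2\ge\alpha^2\Big(\frac{\Delta}{24}\Big)^3,\qquad
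B_0\ge\frac{\Delta^3}{384\,(\Delta+\E\|\xi\|)^2}.
\end{equation}
In particular, $B_\alpha\ge\alpha^{2/3}\Delta/24$.

(b) If $d\le3$, spherical noise of radius $2\Delta$ gives $\Err_{\alpha,n}\le C\Delta\eta$. In particular, $B_0=0$.

(c) If $d\ge4$, spherical noise of radius $b\ge C_0\Delta$ gives $\Err_{\alpha,n}\le C(b\eta+\Delta^3/b^2)$. The choice $b=C_0\Delta(2/\eta)^{1/3}$ gives $\Err_{\alpha,n}\le C\Delta\eta^{2/3}$.
\end{theorem}

For every $b\ge C_0\Delta\alpha^{-1/3}$, part (c) gives $B_0\le C\Delta^3/b^2$ and $B_\alpha\le C\alpha b$. So both inequalities in \eqref{eq:gmtrade} are attained up to constants along the whole trade-off curve.

The threshold has a short explanation. The median equals the mean if $v\mapsto\E\|v+\xi\|$ is a positive definite quadratic, centered at the origin, on a large enough ball. The Laplacian of this function is $(d-1)\E\|v+\xi\|^{-1}$, which would then be constant. But $\|x\|^{-1}$ has Laplacian $-(d-3)\|x\|^{-3}$. For $d\ge4$, every possible value of the noise therefore contributes an error of the same sign, and nothing can cancel.

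\subsection{A median with no trade-off}\label{sec:pm}

Let $d\ge4$ and write $x=(x',x'')\in\R^3\times\R^{d-3}$. For $0<\kappa\le1$, define the \emph{parabolic norm}
\begin{equation}
N_\kappa(x)\triangleq\max\Big\{\|x\|,\ \max_{0\le t\le\kappa}\big[(1-t^2/2)\|x'\|+t\|x''\|\big]\Big\}.
\end{equation}

\begin{theorem}\label{thm:pm}
The function $N_\kappa$ is a norm, and $\|x\|\le N_\kappa(x)\le(1+\kappa^4/8)\|x\|$. For spherical noise of radius $b$ and $\|v\|\le\kappa b/2$,
\begin{equation}\label{eq:quad}
\E N_\kappa(v+\xi)=b+\frac{\|v'\|^2}{3b}+\frac{\|v''\|^2}{2b}.
\end{equation}
With $b=C_0\Delta$, the $N_\kappa$-median has $B_0=0$ and $\Err_{\alpha,n}\le C\Delta\eta$. Moreover, for finite $n$ and any attack, its output $Z$ satisfies
\begin{equation}\label{eq:bias}
\|\E Z-\bar u\|\le C\Delta\,\frac{q+1}{n}.
\end{equation}
\end{theorem}

Near $\R^3\times\{0\}$ the norm equals $\|x'\|+\|x''\|^2/(2\|x'\|)$. It acts on $x''$ as a Huber loss whose scale is $\|x'\|$. This scale depends on the worker's input, but by Newton's theorem the expectation of its reciprocal does not. All workers therefore receive the same expected weight.

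Since $\kappa$ may be arbitrarily small, the exponent $2/3$ in Theorem~\ref{thm:gm} is not stable under perturbation of the norm. Taking $\kappa=1$ gives universal constants.

\section{Error floors of Noisy \medianSGD{} and Noisy \signSGD{}}

Below, $R$ stands for $R_1$, $R_2$ or the identity, according as $N$ is $\ell_1$, $\ell_2$ or $N_\kappa$.

\begin{theorem}\label{thm:up}
Assume A1--A4, and use the noise given by Theorem~\ref{thm:cm}, \ref{thm:gm} or \ref{thm:pm}. Against any attack, Algorithm~\ref{alg} with $\delta=1/(4L)$ satisfies
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|^2\le\frac{8LD_f}{T}+C\Delta^2R(\eta)^2 .
\]
For $N=N_\kappa$ and $\delta=\min\{1/(4L),\ \Delta^{-1}\sqrt{nD_f/(LT)}\}$, it satisfies
\begin{equation}\label{eq:pmrate}
\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|^2\le C\Big(\frac{LD_f}{T}+\Delta\sqrt{\frac{LD_f}{nT}}+\frac{\Delta^2(q+1)^2}{n^2}\Big).
\end{equation}
\end{theorem}

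The noise in \eqref{eq:pmrate} does not grow with $T$, and the bound does not involve $d$. For every $q\ge1$ its floor has the order $\alpha^2\Delta^2$, which no algorithm can avoid. For $q=0$ it leaves a floor $\Delta^2/n^2$, so there it does not replace the convergence to zero proved by \citet{chen}.

\begin{theorem}\label{thm:low}
Let $N$ be $\ell_1$ or $\ell_2$, and let $\mu$ be any law that has $0$ as an $N$-median, for example a symmetric law. Let $0<p<1$ and
\[
C\sqrt{n\ln(4dT/p)}\le q\le n/2 .
\]
There are convex $f_1,\dots,f_n$ satisfying A1 and A2 with $D_f=\Delta^2/L$ such that the following holds. If the Byzantine workers always send $0$, then with probability at least $1-p$, for any step sizes,
\[
x_1=x_2=\dots=x_T\qquad\text{and}\qquad\|\nabla f(x_1)\|\ge c\Delta R(\alpha).
\]
If $N=\ell_1$ and the coordinates of $\xi$ have no atoms, then on the same instance a fixed Byzantine vote keeps Noisy \signSGD{} at $\|\nabla f(x_t)\|\ge c\Delta R_1(\alpha)$ for all $t\le T$, with the same probability.
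\end{theorem}

In this range $\eta\le2\alpha$, so the floors of Algorithm~\ref{alg} in Theorems~\ref{thm:up} and \ref{thm:low} agree up to constants. For fixed $\alpha$, the horizon $T$ may be exponential in $n$.

\medskip
\noindent\textbf{Remark on the measure of heterogeneity:} A2 and the error are both Euclidean. If both are measured in $\ell_\infty$, the many-worker problem for the coordinate-wise median splits into $d$ scalar problems. Theorem~\ref{thm:cm} with $d=1$ then shows that uniform noise has optimal order. The trade-off arises because the noise must be chosen without knowing which coordinates carry the heterogeneity.

\section{Conclusion and discussion}

The price of closing the median--mean gap with noise depends on the norm that defines the median. It is a factor $\sqrt d$ in robustness for the coordinate-wise median. For the geometric median in dimension four and above, the gap cannot be closed, and the best compromise loses a factor $\alpha^{-1/3}$. For the parabolic median the price is a constant. Our results are theoretical, and we have not optimized the constants. Two questions remain.

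\medskip
\noindent{\bf What happens with very few attackers?} Theorem~\ref{thm:low} needs $q$ somewhat larger than $\sqrt n$, so that the attackers outweigh the fluctuations of the noise. We have not determined the training floors of the two classical medians for smaller $q$.

\medskip
\noindent{\bf Can adaptive noise do better?} Our lower bounds use one law $\mu$ for all workers and rounds. They do not cover noise that is adapted to the observed gradients, or memory at the workers.

\begin{thebibliography}{99}\small
\bibitem[Allouah et al.(2023)]{nnm} Y.~Allouah, S.~Farhadkhani, R.~Guerraoui, N.~Gupta, R.~Pinot and J.~Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. arXiv:2302.01772.
\bibitem[Chen et al.(2019)]{chen} X.~Chen, T.~Chen, H.~Sun, Z.~S.~Wu and M.~Hong. Distributed training with heterogeneous data: Bridging median- and mean-based algorithms. arXiv:1906.01736.
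\bibitem[El-Mhamdi et al.(2023)]{elmhamdi} E.-M.~El-Mhamdi, S.~Farhadkhani, R.~Guerraoui and L.-N.~Hoang. On the strategyproofness of the geometric median. AISTATS. arXiv:2106.02394.
\bibitem[Hertrich et al.(2022)]{hertrich} J.~Hertrich, M.~Gr\"af, R.~Beinert and G.~Steidl. Wasserstein steepest descent flows of discrepancies with Riesz kernels. arXiv:2211.01804.
\bibitem[Huber(1964)]{huber} P.~J.~Huber. Robust estimation of a location parameter. \emph{Ann.\ Math.\ Statist.} 35, 73--101.
\bibitem[Jin et al.(2020)]{jin} R.~Jin, Y.~Huang, X.~He, H.~Dai and T.~Wu. Stochastic-sign SGD for federated learning with theoretical guarantees. arXiv:2002.10940.
\bibitem[Karimireddy et al.(2021)]{cclip} S.~P.~Karimireddy, L.~He and M.~Jaggi. Learning from history for Byzantine robust optimization. ICML. arXiv:2012.10333.
\bibitem[Karimireddy et al.(2022)]{bucket} S.~P.~Karimireddy, L.~He and M.~Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR. arXiv:2006.09365.
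\bibitem[Lai et al.(2016)]{lai} K.~A.~Lai, A.~B.~Rao and S.~Vempala. Agnostic estimation of mean and covariance. FOCS.
\bibitem[Perlman and Wellner(2011)]{perlman} M.~D.~Perlman and J.~A.~Wellner. Squaring the circle and cubing the sphere: Circular and spherical copulas. arXiv:1101.0145.
\bibitem[Pillutla et al.(2019)]{pillutla} K.~Pillutla, S.~M.~Kakade and Z.~Harchaoui. Robust aggregation for federated learning. arXiv:1912.13445.
\bibitem[Ruan et al.(2026)]{ruan} B.~Ruan, X.~Wang and Y.-F.~Liu. Byzantine-robust distributed SGD: A unified analysis and tight error bounds. arXiv:2604.10179.
\bibitem[Shi et al.(2025)]{shi} Q.~Shi, J.~Peng, K.~Yuan, X.~Wang and Q.~Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337.
\bibitem[Tang et al.(2023)]{tang} Z.~Tang, Y.~Wang and T.-H.~Chang. $z$-SignFedAvg: A unified stochastic sign-based compression for federated learning. arXiv:2302.02589.
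\bibitem[Xiang and Su(2022)]{xiang} M.~Xiang and L.~Su. Distributed non-convex optimization with one-bit compressors on heterogeneous data: Efficient and resilient algorithms. arXiv:2210.00665.
\bibitem[Yin et al.(2018)]{yin} D.~Yin, Y.~Chen, K.~Ramchandran and P.~Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. ICML.
\bibitem[Zhao et al.(2024)]{zhao} P.~Zhao, F.~Yu and Z.~Wan. A Huber loss minimization approach to Byzantine robust federated learning. AAAI.
\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{prop}}

The function $F_Y$ is convex, $F_Y(0)=0$, and
\[
F_Y(z)\ge N(z)-2\int\min\{N(y),N(z)\}\,dY(y).
\]
Hence $F_Y(z)/N(z)\to1$ at infinity, and $F_Y-\ip g\cdot$ has a minimizer whenever $N^*(g)<1$.

(a) Every subgradient of $F_Q$ has dual norm at most $1$, and $\partial F_{\varepsilon_z}(z)$ is the whole dual unit ball. The equivalence follows from the sum rule for subdifferentials. For uniqueness, note that
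\[
F_Y(w)+\alpha N(w-z)\ge F_Y(z)+(\alpha-N^*(g))N(w-z)\qquad\text{for all }w.
\]

(b) The subgradient inequality gives $F_Y(z)\le\ip gz\le\alpha N(z)$. Combine this with $F_Y(z)\ge N(z)-2\int N\,dY$ and $\alpha\le1/2$.

(c) Take $\|v\|=\Delta$, $P_1=\varepsilon_0$ and $P_2=(1-\alpha)\varepsilon_0+\alpha\varepsilon_v$. Both lie in $\mathcal P_\Delta$, and $P_1+\alpha\varepsilon_v=P_2+\alpha\varepsilon_0$. Convolve with $\mu$. By (a), the sets $S_\alpha(P_1*\mu)$ and $S_\alpha(P_2*\mu)$ share a point, while the two means are $\alpha\Delta$ apart. \hfill$\square$

\paragraph{Conventions for the remaining proofs.} Medians commute with translation and scaling, so we take $\bar u=0$ and rescale freely. In the upper bounds we treat two cases together. If $n=\infty$, then $Y=P*\mu$. If $n<\infty$, then $P$ is the empirical law of the inputs and $Y=\hat Y$. In both cases $\E Y=P*\mu$.

For a unit vector $\omega$, let $K_\omega$ be the supremum distance between the distribution functions of $\ip\omega y$ under $Y$ and under $P*\mu$. It vanishes if $n=\infty$. Otherwise, symmetrization, sorting the sample and Doob's inequality give
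\begin{equation}\label{eq:ks}
\E K_\omega^4\le16n^{-4}\,\E\max_{k\le n}|W_k|^4\le C/n^2,
\end{equation}
where $W_k$ is a simple random walk. This uses only the independence of the messages.

\section{Proof of Theorem \ref{thm:cm}}

For the $\ell_1$ norm, $z\in S_\alpha(Y)$ if and only if, for every coordinate $j$,
\begin{equation}\label{eq:prod}
Y(y_j<z_j)\le\tfrac{1+\alpha}2\qquad\text{and}\qquad Y(y_j>z_j)\le\tfrac{1+\alpha}2 .
\end{equation}

\subsection{Proof for (a)}

Scale so that $\Delta=4$. Let $\lambda$ be uniform on $[1,2]$. Let $V=\lambda$ with probability $2/3$ and $V=-2\lambda$ with probability $1/3$, independently of $\xi$. Then $\E V=0$, $|V|\le4$, and $V$ has density at most $2/3$. Put $m=\lfloor\log_4d\rfloor$. We use the first $d'=4^m>d/4$ coordinates.

\paragraph{Step 1: a test at each scale.} For $0\le k\le m$ and $j\le d'$, let $X^\pm_{jk}=\xi_j\pm2^{-k}V$. These variables have continuous distributions. Choose medians $z^\pm_{jk}$ of them, and put $\beta_{jk}=2^k(|z^+_{jk}|+|z^-_{jk}|)$.

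Split the $d'$ coordinates into blocks $J$ of size $4^k$. The law of the vector $\pm2^{-k}V\mathbf 1_J$ belongs to $\mathcal P_4$. By \eqref{eq:prod}, $\sum_{j\in J}(z^\pm_{jk})^2\le B_0^2$. Cauchy--Schwarz on each block gives
\begin{equation}\label{eq:avg}
\frac1{d'}\sum_{j\le d'}\beta_{jk}\le2B_0 .
\end{equation}

\paragraph{Step 2: the density grows slowly from scale to scale.} Fix $j$. For integers $k$, define
\[
a_k=2^k\Pr(|\xi_j|<\lambda2^{-k}),\qquad A_k=\sup_{i\le k}a_i .
\]
Clearly $A_0\le1$. Fix $0\le k\le m$ and write $\sigma=2^{-k}$. Given $r>\sigma$, choose $i$ with $r\le2^{-i}<2r$. Then $i\le k-1$, so
\[
\Pr(|\xi_j|\le r)\le2^{-i}a_i\le2rA_{k-1}.
\]
It follows that
\begin{equation}\label{eq:small}
\Pr(|X^\pm_{jk}|\le t)\le14\,tA_{k-1}\qquad\text{for all }t\ge0 .
\end{equation}
Indeed, for $t\le\sigma$ the density bound on $V$ makes the left side at most $\frac{4t}{3\sigma}\Pr(|\xi_j|\le5\sigma)\le\frac{40}3tA_{k-1}$. For $t>\sigma$ it is at most $\Pr(|\xi_j|\le5t)\le10tA_{k-1}$.

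Conditioning on $V$ gives the identity
\[
\Pr(X^+_{jk}>0)-\Pr(X^-_{jk}>0)=\tfrac23\Pr(|\xi_j|<\lambda\sigma)-\tfrac13\Pr(|\xi_j|<2\lambda\sigma)=\tfrac23\sigma(a_k-a_{k-1}).
\]
By \eqref{eq:small}, each probability on the left is within $14|z^\pm_{jk}|A_{k-1}$ of $1/2$. Hence $a_k\le a_{k-1}+21\beta_{jk}A_{k-1}$, and so $A_k\le(1+21\beta_{jk})A_{k-1}$. Iterating,
\begin{equation}\label{eq:growth}
A_m\le\exp\Big(21\sum_{k=1}^m\beta_{jk}\Big).
\end{equation}

\paragraph{Step 3: the attack at the finest scale.} Let $P$ be the law of $2^{-m}V\mathbf 1_{\{1,\dots,d'\}}$. The quantiles of $X^+_{jm}$ at levels $(1\pm\alpha)/2$ enclose mass $\alpha$. Let $z_j$ be the one with larger absolute value. By \eqref{eq:small} and \eqref{eq:growth},
\[
|z_j|\ge\frac{\alpha}{14}\exp\Big(-21\sum_{k=1}^m\beta_{jk}\Big).
\]
Fill the other coordinates of $z$ with medians of the noise. Then $z\in S_\alpha(P*\mu)$ by \eqref{eq:prod}. Jensen's inequality over $j$ and \eqref{eq:avg} give
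\[
B_\alpha\ge\|z\|\ge\frac{\alpha\sqrt{d'}}{14}\exp(-42mB_0)\ge\frac{\alpha\Delta\sqrt d}{112}\,d^{-122B_0/\Delta}.
\]
The last step uses $\Delta=4$ and $168/\ln4<122$. This is the first claim.

For the second, put $x=\Lambda B_\alpha/\Delta$. Since $B_0\le B_\alpha$ and $\ln d\le\Lambda$, we get
\[
\alpha\sqrt d\,\Lambda\le112\,x\,e^{122x}\le e^{234x}-1,
\]
which rearranges to $B_\alpha\ge\Delta R_1(\alpha)/234$. \hfill$\square$

\subsection{Proof for (b)}

Scale so that $\Delta=1$, and let $\varphi(x)=\sign(x)|x|^{1-\gamma}$. For $0\le x\le1$ we have $0\le\varphi(x)-x\le\gamma$, by the weighted AM--GM inequality. For $x\ge1$ we have $0\le x-\varphi(x)\le\gamma x\ln x$. Thus
\begin{equation}\label{eq:phi}
|\varphi(x)-x|\le\gamma(1+x^2)\qquad\text{for all real }x.
\end{equation}

Let $z\in S_\alpha(Y)$. Put $\sigma_j^2=\int u_j^2\,dP$, so that $\sum_j\sigma_j^2\le1$. Put $h_j=\alpha+2K_\omega$, with $\omega$ the $j$th basis vector. By symmetry assume $z_j\ge0$, and let $t=\min\{z_j,1\}$. All messages have $|y_j|\le3$, so $z_j\le3t$. Suppose $t>0$ and set $\tau^2=t^2+\sigma_j^2=\int(t-u_j)^2dP$. By \eqref{eq:prod} and \eqref{eq:phi},
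\[
h_j\ge2(P*\mu)(y_j\le t)-1=\int\varphi\Big(\frac{t-u_j}2\Big)dP
=\Big(\frac\tau2\Big)^{1-\gamma}\int\varphi\Big(\frac{t-u_j}\tau\Big)dP
\ge\Big(\frac\tau2\Big)^{1-\gamma}\Big(\frac t\tau-2\gamma\Big).
\]
So $t\le2\gamma\tau+2h_j\tau^\gamma$. Using $\tau\le t+\sigma_j$ and $\gamma\le1/4$, we get $t\le4\gamma\sigma_j+4h_j\sigma_j^\gamma+4h_jt^\gamma$. Therefore
\[
|z_j|\le3\max\big\{8\gamma\sigma_j+8h_j\sigma_j^\gamma,\ (8h_j)^{1/(1-\gamma)}\big\}.
\]
By \eqref{eq:ks}, $\E h_j^4\le C\eta^4$. By concavity, $\sum_j\sigma_j^{2\gamma}\le d^{1-\gamma}$. Squaring and summing over $j$ gives
\[
\Err_{\alpha,n}^2\le C\big(\gamma^2+\eta^2d^{1-\gamma}+d\,\eta^{2/(1-\gamma)}\big)=C\big(\gamma^2+\zeta^2+\zeta^{2/(1-\gamma)}\big).
\]

Now write $R=R_1(\eta)$ and $x=\eta\sqrt d\,\Lambda$. If $R\le1/8$ and $\gamma=2R$, then
\[
\zeta=\eta\sqrt d\,e^{-R(\Lambda-1)}=\frac{e^R}{\Lambda}\cdot\frac x{1+x}\le e^RR<1,
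\]
so the error is at most $CR$. If $R>1/8$, use no noise. Proposition~\ref{prop}(b), applied in each coordinate, gives $|z_j|\le4\sigma_j$. Hence $\|z\|\le4\le32R$. \hfill$\square$

\section{Proof of Theorem \ref{thm:gm}}

\subsection{Proof for (a)}

Scale so that $\Delta=2$. Let $s(y)=y/\|y\|$, with $s(0)=0$, and let $w=\E(\|\xi\|+2)^{-1}>0$. For a unit vector $\theta$, put
\[
P_\theta=\tfrac23\varepsilon_\theta+\tfrac13\varepsilon_{-2\theta}\in\mathcal P_2,\qquad Y_\theta=P_\theta*\mu .
\]
We will average over $\theta$ uniform on the unit sphere.

\paragraph{Step 1: the messages pull away from the mean.} Fix a value of $\xi$ and put $\rho=\|\xi\|+2$. Let $U(r)$ be the average of $\|\xi+x\|^{-1}$ over the ball $\|x\|\le r$. Since $\operatorname{div}s(y)=(d-1)/\|y\|$, the divergence theorem gives
\[
\E_\theta\ip{s(\xi+r\theta)}\theta=\frac{d-1}d\,rU(r).
\]
For $d\ge4$, the function $\|y\|^{-1}$ is superharmonic, with distributional Laplacian $-(d-3)\|y\|^{-3}$. Hence
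\[
x\mapsto\|\xi+x\|^{-1}+\frac{d-3}{2d\rho^3}\|x\|^2
\]
is superharmonic on $\|x\|<2$, and its ball averages do not increase with the radius. The average of $\|x\|^2$ over a ball of radius $r$ is $r^2d/(d+2)$. So
\[
U(1)-U(2)\ge\frac{3(d-3)}{2(d+2)\rho^3}\ge\frac1{4\rho^3}.
\]
Using the symmetry $\theta\mapsto-\theta$, we obtain
\[
\E_\theta\ip{\tfrac23s(\xi+\theta)+\tfrac13s(\xi-2\theta)}\theta=\frac23\cdot\frac{d-1}d\big(U(1)-U(2)\big)\ge\frac1{8\rho^3}.
\]
Integrating over $\xi$ and applying Jensen's inequality,
\begin{equation}\label{eq:pull}
\E_\theta\int\ip{s(y)}\theta\,dY_\theta\ge\frac{w^3}8 .
\end{equation}

\paragraph{Step 2: the restoring force is weak.} By superharmonicity, $\E_\theta\|\xi+r\theta\|^{-1}\le1/\|\xi\|$. The left side is symmetric in $r$ and $\|\xi\|$, so it is also at most $1/r$. For $r\in\{1,2\}$ it is therefore at most $3/\rho$, and
\begin{equation}\label{eq:force}
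\E_\theta\int\|y\|^{-1}dY_\theta\le3w .
\end{equation}
In particular, $Y_\theta$ has no atom at $0$ for almost every $\theta$.

\paragraph{Step 3: the attack.} Fix such a $\theta$, and let $z$ minimize $F_{Y_\theta}-\alpha\ip\theta\cdot$. Then $\alpha\theta\in\partial F_{Y_\theta}(z)$, so $\|z\|\le B_\alpha$. The one-sided derivative of $F_{Y_\theta}$ at $z$ in direction $\theta$ is at least $\alpha$. That is,
\[
\alpha\le\int\big(\mathbf 1_{y=z}-\ip{s(y-z)}\theta\big)\,dY_\theta .
\]
For $y\ne0$ we have $\mathbf 1_{y=z}+\|s(y)-s(y-z)\|\le2\|z\|/\|y\|$. Therefore
\[
\alpha+\int\ip{s(y)}\theta\,dY_\theta\le2B_\alpha\int\|y\|^{-1}dY_\theta .
\]
Averaging over $\theta$ and using \eqref{eq:pull} and \eqref{eq:force} yields
\[
\alpha+w^3/8\le6wB_\alpha\qquad\text{for all }0\le\alpha\le1/2 .
\]
So $B_0\ge w^2/48>0$ and $B_\alpha\ge\alpha/(6w)$. Their combination is $B_0B_\alpha^2\ge\alpha^2/12^3$. Also $w\ge(\E\|\xi\|+2)^{-1}$ by Jensen's inequality. Rescaling gives \eqref{eq:gmtrade}, and the last claim follows from $B_0\le B_\alpha$. \hfill$\square$

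\subsection{Proof for (b)}

Let $b=2\Delta$, and let $\omega$ be uniform on the unit sphere of $\R^d$. Then $\|x\|=c_d\E_\omega|\ip\omega x|$, where $c_1=1$, $c_2=\pi/2$ and $c_3=2$. For each $\omega$, the variable $\ip\omega\xi$ is uniform on $[-b,b]$, by Archimedes' theorem. Hence $\E|t+\ip\omega\xi|=(b^2+t^2)/(2b)$ for $|t|\le b$. As $P$ has mean zero,
\[
F_{P*\mu}(z)=\frac{c_d\|z\|^2}{2db}\ge\frac{\|z\|^2}{6\Delta}\qquad\text{for }\|z\|\le\Delta .
\]
The function $y\mapsto|t-y|-|y|$ has total variation $2|t|$. Integration by parts in each direction $\omega$ gives
\[
|F_Y(z)-F_{P*\mu}(z)|\le4\|z\|\bar K,\qquad\text{where }\bar K=\E_\omega K_\omega .
\]

Let $z\in S_\alpha(Y)$, and let $\tilde z$ be the point of the segment $[0,z]$ with norm $\min\{\|z\|,\Delta\}$. Proposition~\ref{prop}(b) and convexity give $F_Y(\tilde z)\le\alpha\|\tilde z\|$. So $\|\tilde z\|\le6\Delta(\alpha+4\bar K)$. Proposition~\ref{prop}(b) also gives $\|z\|\le12\Delta$, so $\|z\|\le12\|\tilde z\|$. Now apply \eqref{eq:ks}. \hfill$\square$

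\subsection{Proof for (c)}\label{app:smooth}

We give an argument that also covers $N=N_\kappa$. It uses two facts, proved at the start of Appendix~\ref{app:pm}: $\|x\|\le N_\kappa(x)\le2\|x\|$, and formula \eqref{eq:cone}. For the Euclidean norm, read $\kappa=1$.

Scale so that $b=1$. Within distance $\kappa/4$ of the support of the noise, $N(x)=\Psi(\|x'\|^2,\|x''\|^2)$. Here $\Psi(a_1,a_2)$ is $\sqrt{a_1+a_2}$ or $\sqrt{a_1}+a_2/(2\sqrt{a_1})$, and $(a_1,a_2)\in[\frac9{16},\frac{25}{16}]\times[0,\frac1{16}]$. By the chain rule, the derivatives of $N$ up to order four have operator norm at most $C$ there, whatever $d$ is. For both norms,
\[
\nabla^2N(\xi)=I-\xi\xi^\top .
\]

Fix a small constant $r\le\kappa/8$, and put $C_0=1/r$, so that $\Delta\le r$. Let $\mathcal E$ be the event that $\frac1n\sum_i\xi_i\xi_i^\top\preceq I/2$. This matrix has expectation $\preceq I/3$, and its mean squared Frobenius deviation is at most $1/n$. So $\Pr(\mathcal E^c)\le36/n$. For $n=\infty$, take $\mathcal E$ to be the sure event. If $r$ is small enough, then on $\mathcal E$,
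\[
\nabla^2F_Y(z)\succeq(\tfrac12-Cr)I\succeq\tfrac14I\qquad\text{for }\|z\|\le r .
\]

Put $G=\nabla F_Y(0)$. Let $z\in S_\alpha(Y)$, and let $\tilde z\in[0,z]$ have norm $\min\{\|z\|,r\}$. On $\mathcal E$,
\[
\|\tilde z\|^2/8-\|G\|\|\tilde z\|\le F_Y(\tilde z)\le2\alpha\|\tilde z\|,
\]
so $\|\tilde z\|\le8(\|G\|+2\alpha)$. Proposition~\ref{prop}(b) gives $\|z\|\le16$ always. Therefore
\[
\|z\|\le C\big(\|G\|+\alpha+\mathbf 1_{\mathcal E^c}\big).
\]
The vector $G$ is an average of independent bounded vectors, so $\E\|G-\E G\|^2\le C/n$. Its mean is $-\int\psi\,dP$, where $\psi(v)=\E\nabla N(v+\xi)$. We conclude that
\begin{equation}\label{eq:smooth}
\Err_{\alpha,n}\le C\Big(\eta+\sup_{P}\Big\|\int\psi\,dP\Big\|\Big),
\end{equation}
where $P$ ranges over the mean-zero laws in $\mathcal P_\Delta$.

The noise is symmetric, so $\psi$ is odd. Taylor's theorem then gives $\|\psi(v)-\nabla\psi(0)v\|\le C\|v\|^3$ for $\|v\|\le r$. The linear term integrates to zero. Thus $\Err_{\alpha,n}\le C(\eta+\Delta^3)$, and rescaling proves (c). \hfill$\square$

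\section{Proof of Theorem \ref{thm:pm}}\label{app:pm}

\paragraph{The norm.} $N_\kappa$ is a maximum of seminorms, one of which is a norm. The upper bound follows from Cauchy--Schwarz and
\[
(1-t^2/2)^2+t^2=1+t^4/4\le(1+\kappa^4/8)^2 .
\]
If $x\ne0$ and $\|x''\|\le\kappa\|x'\|$, the inner maximum is attained at $t=\|x''\|/\|x'\|$, and its value is at least $\|x\|$. So on this cone
\begin{equation}\label{eq:cone}
N_\kappa(x)=\|x'\|+\frac{\|x''\|^2}{2\|x'\|}.
\end{equation}

\paragraph{The identity.} If $\|v\|\le\kappa b/2$, then $v+\xi$ lies in the cone. Let $a=\|v'\|<b$. By Archimedes' theorem, for $k=\pm1$ and $a>0$,
\[
\E\|v'+\xi'\|^k=\frac12\int_{-1}^1(a^2+b^2+2abt)^{k/2}dt=\frac{(b+a)^{k+2}-(b-a)^{k+2}}{2(k+2)ab}.
\]
This equals $b+a^2/(3b)$ for $k=1$ and $1/b$ for $k=-1$. These values also hold at $a=0$. Substituting in \eqref{eq:cone} proves \eqref{eq:quad}.

\paragraph{The error.} Scale so that $b=1$, and use the notation of Appendix~\ref{app:smooth}. By \eqref{eq:quad}, $\psi(v)=Hv$ for $\|v\|\le r$, where $H=\operatorname{diag}(\frac23I_3,I_{d-3})$. So $\E G=0$, and \eqref{eq:smooth} gives $\Err_{\alpha,n}\le C\eta$. The case $n=\infty$, $\alpha=0$ gives $B_0=0$.

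\paragraph{The bias.} Let $\hat H=\nabla^2F_Y(0)$. By \eqref{eq:quad}, $\E\hat H=H$. By \eqref{eq:cone}, the matrix $\nabla^2N_\kappa(y)-I/\|y'\|$ vanishes on all vectors $(0,w)$ with $w\perp y''$. It therefore has rank at most $4$ and Frobenius norm at most $C$. Treating this matrix and the scalar $1/\|y'\|$ separately, independence gives $\E\|\hat H-H\|_{\rm op}^2\le C/n$.

We claim that every $Z\in S_\alpha(Y)$ satisfies
\[
\|G+HZ\|\le2\alpha+\|\hat H-H\|_{\rm op}\|Z\|+C\|Z\|^2 .
\]
If $\|Z\|\le r$, this is Taylor's theorem together with $\|\nabla F_Y(Z)\|\le2\alpha$. If $\|Z\|>r$, the left side is at most $2+\|Z\|\le C\|Z\|^2$. Taking expectations and using $\E G=0$,
\[
\tfrac23\|\E Z\|\le2\alpha+C\eta\,n^{-1/2}+C\eta^2\le C(\alpha+1/n).
\]
Rescaling by $b=C_0\Delta$ gives \eqref{eq:bias}. \hfill$\square$

\section{Proof of Theorem \ref{thm:up}}

Write $Z_t=\nabla f(x_t)+\nu_t$. Suppose that, conditionally on the past, $\|\E\nu_t\|\le\beta$ and $\E\|\nu_t\|^2\le V^2$. By A1, with conditional expectations and $\delta\le1/(4L)$,
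\begin{align*}
\E f(x_{t+1})&\le f(x_t)-\delta\|\nabla f(x_t)\|^2+\delta\beta\|\nabla f(x_t)\|+L\delta^2\big(\|\nabla f(x_t)\|^2+V^2\big)\\
&\le f(x_t)-\tfrac\delta2\|\nabla f(x_t)\|^2+\delta\beta^2+L\delta^2V^2 .
\end{align*}
Summing over $t$ gives
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|^2\le\frac{2D_f}{\delta T}+2\beta^2+2L\delta V^2 .
\]
By A2 and Proposition~\ref{prop}(a), we may take $\beta=V=\Err_{\alpha,n}\le C\Delta R(\eta)$. This proves the first bound. For $N_\kappa$, Theorem~\ref{thm:pm} allows $\beta=C\Delta(q+1)/n$ and $V^2=C\Delta^2(\alpha^2+1/n)$. Substituting the stated $\delta$ proves \eqref{eq:pmrate}. \hfill$\square$

\section{Proof of Theorem \ref{thm:low}}

Both $R_1$ and $R_2$ are concave and vanish at $0$. They satisfy $\alpha/2\le R(\alpha)\le1$ on $[0,1/2]$. For $R_1$ this follows from $1+\sqrt d\,\Lambda\ge\sqrt{ed}$ and $1+\sqrt d\,\Lambda/2\le ed$. Put $\rho=\Delta R(\alpha)/1000$.

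\paragraph{Step 1: a reachable point at distance exactly $\rho$.} Apply Theorem~\ref{thm:cm}(a), Theorem~\ref{thm:gm}(a) or Proposition~\ref{prop}(c), with parameters $\alpha/2$ and $\Delta/2$. We obtain a mean-zero law $P\in\mathcal P_{\Delta/2}$, a point $z_0$ with $\|z_0\|\ge\rho$, and $g_0\in\partial F_{P*\mu}(z_0)$ with $N^*(g_0)\le\alpha/2$.

For $\lambda\in[0,1]$, consider the convex functions
\[
\lambda\big(F_{P*\mu}-\ip{g_0}\cdot\big)+(1-\lambda)F_\mu .
\]
They are jointly continuous and uniformly coercive. So the set of pairs $(\lambda,z)$, with $z$ a minimizer, is compact and has nonempty convex fibers over $[0,1]$. Hence it is connected. It contains $(1,z_0)$, and it contains $(0,0)$ because $0$ is an $N$-median of $\mu$. It therefore contains a pair $(\lambda,z)$ with $\|z\|=\rho$.

Put $P'=\lambda P+(1-\lambda)\varepsilon_0$ and $g=\lambda g_0$. Then $g\in\partial F_{P'*\mu}(z)$ and $N^*(g)\le\alpha/2$.

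\paragraph{Step 2: finitely many workers.} There is a selection $s(v)\in\partial N(v)$ with $g=\int s(z-y)\,d(P'*\mu)(y)$. For $\ell_2$, take $s(v)=v/\|v\|$ and a suitable value of $s(0)$ in the unit ball. For $\ell_1$, do the same in each coordinate.

Draw $u_1,\dots,u_n$ iid from $P'$, and let
\[
G_t=\frac1n\sum_{i=1}^ns(z-u_i-\xi_{t,i}).
\]
We claim that
\[
\Pr\big(N^*(G_t-g)\ge\alpha/2\big)\le2d\,e^{-n\alpha^2/32}.
\]
For $\ell_1$ this is Hoeffding's inequality with a union bound over coordinates. For $\ell_2$ it is McDiarmid's inequality, since $\E\|G_t-g\|\le n^{-1/2}\le\alpha/4$.

By the assumption on $q$, the event that $N^*(G_t)\ge\alpha$ for some $t\le T$ has probability at most $p/2$. By Markov's inequality, its conditional probability given the $u_i$ exceeds $p$ with probability at most $1/2$. Also $\Pr(\|\bar u\|>\Delta/\sqrt n)\le1/4$. So we can fix $u_1,\dots,u_n$ such that
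\begin{itemize}
\item $\|\bar u\|\le\Delta/\sqrt n\le\rho/2$, where the second inequality uses $q\ge C\sqrt n$;
\item with probability at least $1-p$ over the noise, $N^*(G_t)<\alpha$ for all $t\le T$.
\end{itemize}

\paragraph{Step 3: the instance.} Let $a=\bar u-z$, so that $\rho/2\le\|a\|\le\Delta$, and let $\omega=a/\|a\|$. Take $x_1=0$ and
\[
f(x)=\int_0^{\ip\omega x}\max\big\{-\|a\|,\ \min\{\|a\|,\|a\|+Lr\}\big\}\,dr,\qquad f_i(x)=f(x)+\ip{u_i-\bar u}x .
\]
These functions are convex with bounded, $L$-Lipschitz gradients. They satisfy A2, and $f(x_1)-\inf f=\|a\|^2/(2L)\le\Delta^2/L$. On the half-space $\ip\omega x\ge0$ we have $\nabla f=a$ and $\nabla f_i=u_i-z$.

While $x_t$ lies in this half-space, the honest messages are $u_i-z+\xi_{t,i}$, and $G_t\in\partial F_{\hat Y}(0)$ for their empirical law $\hat Y$. Suppose that $N^*(G_t)<\alpha$ for all $t\le T$. If the Byzantine workers send $0$, Proposition~\ref{prop}(a) shows that $0$ is the only median. So the iterate never moves, and its gradient has norm at least $\rho/2$.

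For Noisy \signSGD{}, the honest votes in coordinate $j$ sum to $-n(G_t)_j$ almost surely, because the noise has no atoms. This sum is smaller than $q$ in absolute value, so the Byzantine workers decide every vote. Let them vote $-\sign(a_j)$, with $\sign(0)=1$. Then $\ip\omega{x_t}$ never decreases, and $\nabla f(x_t)=a$ for all $t\le T$. \hfill$\square$

\end{document}
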